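# Linear Models over Boolean Conjunctive Features Are Learnable in Polynomial Time from Value and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relational framework of Kimelfeld and Ré, features are database queries, and identifiability means that the scores of a linear model determine its weights once its features are known. We show how to recover the features as well. The learner may ask for the exact score of an entity in a database of its choice, and may propose a model and receive a counterexample.

For Boolean conjunctive features with arbitrary rational weights, we give a deterministic algorithm whose running time is polynomial in the size of the model and of the largest counterexample. The features may be cyclic. They may also mention constants, provided that the learner has a supply of unused ones.

We then consider constant-free features that count the distinct values of chosen variables, over a fixed schema without constraints. Recovery takes polynomial time when the number of counted variables is bounded. Without that bound, polynomially many queries of polynomial size suffice if the weights are nonnegative, or if each existential subquery touches boundedly many counted variables. This last result does not give polynomial time.

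## 1 Introduction

When a predictive model is built on a relational database, much of the effort goes into finding the queries that serve as its features. Kimelfeld and Ré [12, 13] formalized this activity and singled out two problems. *Separability* asks whether suitable features exist, and *identifiability* asks whether the weights of given features are determined by the data. Neither tells us how to find the features behind an observed behavior. With a fixed set of examples, even deciding whether a bounded number of conjunctive features suffices is coNEXPTIME-complete [2].

In this paper we study the *recovery* of a whole linear model, features and weights together, by a learner that can ask value and equivalence queries [1]. We prove three results.

1. Linear models over Boolean conjunctive features, the features of [12], are recoverable in deterministic polynomial time, given a supply of unused constants (Theorem 1). This holds although evaluating a single feature is NP-hard and the weights may cancel.
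2. Over a fixed schema without constraints, the same holds for constant-free features that count the values of a bounded number of variables (Theorem 2). Numerical features and regression are the extensions that [12] proposes.
3. In the setting of (2) with no bound on the number of counted variables, polynomially many queries of polynomial size suffice for models with nonnegative weights and for models of bounded *width* (Theorem 3). The latter include all signed combinations of Boolean and `COUNT(*)` features. This learner runs in polynomial space.

The first result contains two classical ones as special cases: learning a conjunctive query [5, 6], and learning a sparse multilinear polynomial [15].

## 2 Formal Framework

We begin with the relational notions, and then define models and the learner's access to them.

### 2.1 Examples and Products

As in [12], an *entity schema* consists of a signature, a set Σ of constraints, and a relation symbol E that holds the entities. An *example* is a pair (I, e), where I is a finite set of facts and e is a tuple of constants. It is *legal* if I satisfies Σ.

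We assume that the learner knows an infinite set of *fresh* constants that the hidden features do not mention. All other constants are *named*. When features are constant-free, we regard every constant as fresh.

A *homomorphism* from (I, e) to (I′, e′) is a mapping of constants that fixes the named ones, sends facts to facts, and sends e to e′. We write A → B if there is one from A to B. The expression [A → B] is 1 in that case and 0 otherwise.

The *product* A × B pairs the two tuples componentwise. It has the fact R((a₁,b₁), …, (aₖ,bₖ)) whenever R(a₁, …, aₖ) is in A and R(b₁, …, bₖ) is in B. A pair (a,a) with a named is identified with a, and all other pairs become distinct fresh constants. Then C → A × B if and only if C → A and C → B.

### 2.2 Features and Models

A *Boolean feature* is a conjunctive query (CQ) with head x whose body contains E(x). The head may contain repetitions and constants. We identify the query with its canonical example F, in which variables are fresh constants. Its value on A is [F → A] [7]. The ±1 values of [12] give the same linear models, since E(x) is itself a feature.

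A *counting feature* is a pair (F, X), where F is a Boolean feature and X is a set of its non-head variables, called *counted*. Its value on A is the number of mappings of X that extend to a homomorphism from F to A. This is SQL's `CO​UNT(DISTINCT X)`. The case X = ∅ is a Boolean feature, and counting all non-head variables gives `COUNT(*)`.

Link two atoms of F if they share a variable that is neither counted nor in the head. The resulting connected components are the *blocks* of the feature. Its *width* is the largest number of counted variables in one block. Boolean features have width 0, and the width of a `COUNT(*)` feature is at most the arity of the schema.

A *linear model* is a sum f = w₁φ₁ + … + wₛφₛ of features with rational weights. Its width is the largest width of its features, and ‖f‖ is its length in bits.

### 2.3 Access to a Model

A *value query* submits a legal example A and receives f(A). If the tuple of A is not an entity, then f(A) = 0 and no query is needed. An *equivalence query* submits a linear model h. It receives either "yes," meaning that h and f agree on all legal examples, or a legal example on which they differ.

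**Problem 1 (Recovery).** Given value and equivalence queries for a hidden linear model f, find a linear model that is equivalent to f.

We denote by n the size of the largest counterexample received so far. The learner is not given s or ‖f‖.

## 3 Feature Recovery

We consider Boolean features first, then features with boundedly many counted variables, and finally unbounded counting.

### 3.1 Boolean Features

In this subsection the schema is not fixed, and Σ may be any set of constant-free equality-generating dependencies, such as keys. Products and deletions of facts preserve such constraints, and these are the only operations that the learner applies to counterexamples.

**Theorem 1.** *There is a deterministic algorithm that recovers every linear model f over Boolean features in time polynomial in ‖f‖ and n. Every hypothesis is a linear model over at most s + 1 Boolean features. If the features of f are satisfiable and pairwise inequivalent on legal examples, and their weights are nonzero, then the output is f itself, up to the order and equivalence of features.*

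The learner constructs functions ψ₁, …, ψᵣ that it can evaluate through value queries and that behave like individual features. They need not be actual features. Whenever an argument relies on their behaving like features, the learner checks the required identity, and a failed check raises the rank of a table.

**Vectors and trimming.** Write f = Σᵢ wᵢ[Fᵢ → ·]. Adjoin a formal unit ⊤, with ⊤ × A = A × ⊤ = A and f(⊤) = 0. For an example A, let v₀(A) = 0 and vᵢ(A) = [Fᵢ → A] for 1 ≤ i ≤ s. Let v(⊤) be the all-ones vector, and put w₀ = −(w₁ + … + wₛ). For examples and ⊤ alike,

$$f(A)=\sum_{i=0}^{s} w_i v_i(A),\qquad v_i(A\times B)=v_i(A)\,v_i(B).\tag{1}$$

In particular, v(A × A) = v(A), and v(A × B) = v(A) whenever A → B.

To *trim* an example with respect to a property is to delete facts one at a time, keeping the property, until no single fact can be deleted.

**Lemma 1.** *If the property depends only on v, then the trimmed example has at most ‖f‖ facts, and these contain at most ‖f‖ constants.*

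*Proof.* Choose one homomorphic image of each Fᵢ that maps to the trimmed example. Deleting a fact outside these images would not change v. Hence there is no such fact. ∎

**Tables and audits.** The learner keeps lists P₁, …, Pᵣ and Q₁, …, Qᵣ, whose members are ⊤ or examples with at most ‖f‖ facts. It maintains the invariant that the matrix $T=(f(P_a\times Q_b))_{a,b}$ is invertible. Initially r = 0. By (1), we always have r ≤ s + 1. Define

$$\mathrm{row}(A)=(f(A\times Q_b))_b,\qquad \mathrm{col}(B)=(f(P_a\times B))_a,$$

$$\Delta(A,B)=f(A\times B)-\mathrm{row}(A)\,T^{-1}\,\mathrm{col}(B).$$

To *audit* (A, B) is to check that Δ(A, B) = 0.

If an audit fails, the learner trims A and then B while keeping Δ(A, B) ≠ 0, leaving ⊤ unchanged if it occurs. It appends A to the first list and B to the second. Lemma 1 bounds their sizes, and the new table has determinant det(T)·Δ(A, B) ≠ 0. The learner then discards all other information and begins a new *phase*. There are at most s + 2 phases.

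**Lemma 2.** *At the start of a phase, the learner can in polynomial time either find a failing audit, or compute numbers γ₁, …, γᵣ and functions ψ₁, …, ψᵣ with the following properties.*

*(a) Each ψⱼ(A) is a linear function of v(A), computable in polynomial time with value queries.*

*(b) For all examples A and B, the learner can list polynomially many audits whose success implies ψⱼ(A × B) = ψⱼ(A)ψⱼ(B) for all j.*

*(c) For every example H, it can list polynomially many audits whose success implies f(H) = Σⱼ γⱼψⱼ(H).*

*Proof.* Let $T_A=(f(P_a\times A\times Q_b))_{a,b}$ and $M_A=T_AT^{-1}$. The audits $(P_a\times A,\ B\times Q_b)$, over all a and b, state that $T_{A\times B}=T_AT^{-1}T_B$. Equivalently,

$$M_{A\times B}=M_AM_B.\tag{2}$$

Audit (2) for all A and B among P₁, …, Pᵣ. The matrix $M_A$ depends only on v(A), so success means that the matrices $M_{P_a}$ are commuting idempotents.

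Let $u=\mathrm{row}(\top)T^{-1}$, and audit $(\top,\ P_a\times Q_b)$ for all a and b. Success means that $uM_{P_a}T$ is row a of T. Hence the r matrices $M_{P_a}$ are linearly independent.

Consider the nonzero products obtained by choosing $M_{P_a}$ or $\mathrm{Id}-M_{P_a}$ for each a. They are mutually orthogonal idempotents that sum to the identity, so there are at most r of them. They span all the $M_{P_a}$, so there are exactly r, each of rank one. Call them D₁, …, Dᵣ. They can be computed one factor at a time, since at most r partial products are nonzero at each step. Define

$$\psi_j(A)=\mathrm{tr}(D_jM_A),\qquad \gamma_j=u\,D_j\,\mathrm{col}(\top).$$

All numbers involved have polynomial length, and (a) follows from (1).

For (b), audit (2) for the pairs (A, Pₐ) and (Pₐ, A), for every a. Success means that $M_A$ commutes with every $M_{P_a}$, and hence with every Dⱼ. Since the Dⱼ have rank one,

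$$M_A=\sum_j\psi_j(A)\,D_j.\tag{3}$$

Auditing (2) for (A, B) now gives ψⱼ(A × B) = ψⱼ(A)ψⱼ(B).

For (c), establish (3) for H in the same way. Then audit (⊤, H) and all the pairs (Pₐ × H, ⊤). These give $f(H)=u\,\mathrm{col}(H)$ and $\mathrm{col}(H)=M_H\,\mathrm{col}(\top)$. Substituting (3) proves the claim. ∎

**Hypotheses.** For each j, the learner keeps an example Gⱼ, which is undefined at the start of a phase. Once defined, Gⱼ is trimmed with respect to the property ψⱼ = 1. Thus ψⱼ(Gⱼ) = 1, and ψⱼ(Gⱼ − α) ≠ 1 for every fact α of Gⱼ.

By Lemma 2(a), v(Gⱼ) ≠ 0, so some Fᵢ maps to Gⱼ. It follows that Gⱼ contains its entity fact and is a Boolean feature. The hypothesis is

$$h=\sum_j\gamma_j\,[G_j\to\cdot\,],$$

where [Gⱼ → ·] is zero if Gⱼ is undefined.

We say that the learner *makes progress* when it begins a new phase, defines some Gⱼ, or replaces some Gⱼ by an example with more fresh constants. By Lemma 1, this happens O((s + 1)²‖f‖) times.

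**Lemma 3.** *Given a legal example H, the learner can in polynomial time either make progress, or certify that ψⱼ(H) = [Gⱼ → H] for all j and that h(H) = f(H).*

*Proof.* A failing audit is progress, so assume that all the audits below succeed. Apply Lemma 2(c) to H and Lemma 2(b) to (H, H). Since v(H × H) = v(H), every ψⱼ(H) is 0 or 1. It remains, for each j, to make progress or to establish ψⱼ(H) = [Gⱼ → H].

Suppose that Gⱼ is undefined. If ψⱼ(H) = 0, the equality holds. Otherwise, define Gⱼ by trimming H.

Suppose that Gⱼ is defined. Lemma 2(b) gives ψⱼ(Gⱼ × H) = ψⱼ(H). If Gⱼ → H, then v(Gⱼ × H) = v(Gⱼ), and so ψⱼ(H) = 1. The equality therefore holds when ψⱼ(H) = 0.

If ψⱼ(H) = 1, trim Gⱼ × H with respect to ψⱼ = 1. Let G′ be the result, and let p be its projection to Gⱼ.

Suppose that the image of p misses a fact α. Then G′ → Gⱼ − α, so ψⱼ(G′ × (Gⱼ − α)) = ψⱼ(G′) = 1. But ψⱼ(G′)ψⱼ(Gⱼ − α) ≠ 1. Hence one of the audits of Lemma 2(b) for (G′, Gⱼ − α) fails, and running them makes progress.

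Otherwise p is onto the facts of Gⱼ. Since p fixes named constants, every fresh constant of Gⱼ has a fresh preimage. If G′ has more fresh constants than Gⱼ, replace Gⱼ by G′. If not, then p is a bijection on fresh constants, and hence an isomorphism. In that case Gⱼ → G′ → H, as required. ∎

*Proof of Theorem 1.* Before each equivalence query, apply Lemma 3 to every defined Gⱼ, and repeat until a full round passes without progress. The learner then knows all the values [Gᵢ → Gⱼ]. It merges equivalent features of h, drops zero weights, and submits the result. It applies Lemma 3 to the counterexample, which must make progress.

The number of progress steps is polynomial. Every example that is queried is obtained by deletions and boundedly many products from a counterexample and from examples with at most ‖f‖ facts. Hence the total time is polynomial.

For the last assertion, Boolean features are multiplicative functions on the semigroup of legal examples. Distinct nonzero multiplicative functions are linearly independent, by Dedekind's lemma. The output features are satisfiable and pairwise inequivalent, as witnessed by the legal examples Gⱼ. So the two representations of f coincide. ∎

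Several ingredients of this proof come from earlier work. Multiplying by a counterexample and then minimizing is the method of ten Cate, Dalmau and Kolaitis [6], whose targets are monotone. Growing an invertible table is the method for multiplicity automata [4]. Labai and Makowsky [14] extract idempotents from such a table in order to learn the *target* graph of a homomorphism count.

Schapire and Sellie [15] handle cancellation when all atoms are unary predicates of the entity. There the features form a lattice of small height, in which comparison is easy. CQs have infinite descending chains, and their containment problem is NP-hard. Lemma 3 deals with both difficulties, because each comparison either yields an explicit answer or makes progress.

### 3.2 Bounded Counting

From here on the schema is fixed, has maximum arity ρ and has no constraints, and features are constant-free.

**Theorem 2.** *For every fixed k, linear models whose features each count at most k variables are recoverable in deterministic time polynomial in ‖f‖ and n. All hypotheses are models of the same kind.*

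We use the cloning of constants, as Chen and Mengel do [8]. Let z assign a positive integer to every constant of I. The instance I[z] has zₐ copies of each constant a, the first of which is a itself. It contains every fact that projects to a fact of I.

A mapping of the counted variables extends into (I[z], e) exactly when its projection extends into (I, e), because all other variables can be sent to first copies. Hence f(I[z], e) is a polynomial in z, which we call the *polynomial of f at (I, e)*. A feature with c counted variables contributes only monomials of degree c.

Let the features of f be (Fᵢ, Xᵢ). For a tuple a of c constants of I, define

$$f_c(I,e,a)=\sum_{i:\,|X_i|=c} w_i\cdot\#\{\text{bijections }\sigma:X_i\to\{1,\dots,c\}\ :\ x\mapsto a_{\sigma(x)}\text{ extends into }(I,e)\}.$$

Every extendable mapping of Xᵢ arises from exactly c! pairs (a, σ). Therefore

$$f(I,e)=\sum_c\frac1{c!}\sum_a f_c(I,e,a).\tag{4}$$

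*Proof of Theorem 2.* Regard (e, a) as the tuple of an example. Then $f_c$ is a linear combination of at most s·c! indicator functions of CQs, and the algorithm of Section 3.1 applies to it.

We first simulate value queries for $f_c$. Let $f^{(c)}$ be the part of f whose features count exactly c variables. It is the coefficient of $u^c$ when every constant is cloned u times, so it can be interpolated from k + 1 value queries. For S ⊆ {1, …, c}, let $I_S$ be obtained from I by adding one new copy of aⱼ for each j ∈ S. By inclusion and exclusion,

$$\sum_S(-1)^{c-|S|}f^{(c)}(I_S,e)$$

retains exactly the mappings that use all c new copies. It therefore equals $f_c(I,e,a)$.

Run one copy of the algorithm for each c ≤ k, and let $h_c$ be its hypothesis. Define h from the $h_c$ by the right side of (4). Each CQ in $h_c$ receives a homomorphism from a CQ of $f_c$. It therefore contains its entity atom, and all its head variables occur in its body. Summing it over a gives a counting feature, whose counted variables are the head variables outside the entity tuple. Thus h is a model of the required kind.

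If (I, e) is a counterexample to h, then $h_c(I,e,a)\ne f_c(I,e,a)$ for some c and a. Apply Lemma 3 to the polynomially many triples (I, e, a) until one copy makes progress. The total amount of progress is polynomial. ∎

We note that products have been used to isolate the terms of a linear combination of counts when those terms are *known* [8, 9]. In Theorems 1 and 2 they are unknown.

### 3.3 Unbounded Counting

The proof of Theorem 2 replaces a feature with c counted variables by c! ordered versions. We now show that, for two broad classes, the number of queries need not grow in this way.

**Theorem 3.** *Let 𝒞 be the class of linear models with nonnegative weights, or the class of linear models of width at most t for a fixed t. Every f ∈ 𝒞 is recoverable by a deterministic learner for which the number of queries, their sizes, and the working space are polynomial in ‖f‖ and n. The hypotheses are linear models over counting features, not necessarily in 𝒞.*

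We follow the majority strategy that underlies the certificate method [10, 11]. The task is to show that the majority vote of the remaining candidates is itself a small linear model.

**Majorities.** Fix integers L ≥ 2 and n₀ ≥ 1, and a nonempty set V of models in 𝒞 of length at most L. Let K = L in the nonnegative case, and K = Lᵗ⁺¹ in the bounded-width case. Put

$$N_1=\max\{K^3,\ n_0(L+1)^\rho\},\qquad N=K^2N_1,\qquad \delta=1/(5N^2).$$

We call V *concentrated* if, on every example with at most $N(2L)^\rho$ facts, at least a 1 − δ fraction of V takes one common value.

**Lemma 4.** *If V is concentrated, then some linear model of length polynomial in L takes the majority value on every example with at most n₀ facts.*

*Proof.* The proof has five steps.

*Step 1: Local consistency.* Fix an example (I, e) with at most N facts. Draw f and f′ independently and uniformly from V, and draw each zₐ uniformly from {1, …, 2L}. The two models differ on (I[z], e) with probability at most 2δ. Their polynomials have degree at most L. By the Schwartz–Zippel lemma, distinct polynomials differ at z with probability at least 1/2. So the polynomials of f and f′ differ with probability at most 4δ, and one *majority polynomial* is shared by at least a 1 − 4δ fraction of V. A union bound gives the following.

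> (LC) For any N² examples with at most N facts each, some f ∈ V has the majority polynomial at all of them.

Since N ≥ L⁵, each use of (LC) below involves fewer than N² examples.

*Step 2: Marked examples.* Fix c ≤ L. A *marked example* is an example (I, e) with a set Y of c constants outside e. For a model f, the value $f_c(I,e,a)$ does not depend on the order in which a lists Y. It is the coefficient of $\prod_{y\in Y}z_y$ in the polynomial of f, and we take it to be zero if some mark occurs in no fact. Let μ(I, e, Y) be the same coefficient of the majority polynomial.

For marked examples A and B, let $\beta_A(B)$ be the number of bijections between their marks that extend to homomorphisms from A to B. Write A ≼ B if $\beta_A(B)>0$. This is a preorder. A feature with c counted variables is a marked example, and $f_c=\sum_i w_i\beta_{F_i}$, where i ranges over such features.

For a bijection π between the marks of A and B, let $A\times_\pi B$ be the product marked by the pairs (y, π(y)). Let A·B be the formal sum of these marked examples over all π. This multiplication is commutative and associative up to isomorphism. We extend it bilinearly to formal linear combinations, and we extend functions of marked examples linearly. Pairing two extendable bijections gives

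$$\beta_F(A\cdot B)=\beta_F(A)\,\beta_F(B).\tag{5}$$

All c! terms of A·B have the same underlying example. They therefore count as one example in (LC).

Call a marked example *small* if it has at most K facts, and *medium* if it has at most N₁. We construct small G₁, G₂, … and nonzero γ₁, γ₂, … . At stage j, write $\beta_a=\beta_{G_a}$ and $h=\sum_{a\le j}\gamma_a\beta_a$. We maintain $\beta_b(G_a)=0$ for a < b, together with

$$\mu(G_a\cdot H)=h(G_a\cdot H)\quad\text{for all }a\le j\text{ and all medium }H.\tag{6}$$

The matrix $B=(\beta_a(G_b))_{a,b}$ is triangular with a positive diagonal. By (5) and (6), the matrix $(\mu(G_a\cdot G_b))_{a,b}$ equals $B^{\mathsf T}\mathrm{diag}(\gamma)B$, which has rank j. By (LC) and (5), its rank is at most L. Hence j ≤ L.

Since B is invertible, there are linear combinations εₐ of G₁, …, Gⱼ such that $\beta_b(\varepsilon_a)$ is 1 for a = b and 0 otherwise. Let ε = ε₁ + … + εⱼ. For medium H, equation (6) gives

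$$\mu(\varepsilon_a\cdot H)=\gamma_a\beta_a(H),\qquad \mu(\varepsilon\cdot H)=h(H).\tag{7}$$

For H with at most KN₁ facts, define the *residual* g(H) = μ(H) − μ(ε·H). On medium examples, g = μ − h.

*Step 3: Two claims.* These are the only places where the choice of 𝒞 matters.

**Claim A.** *If g(H) ≠ 0, then deleting facts from H yields a small H′ with g(H′) ≠ 0.*

It suffices to delete one fact when H is not small. By (LC), choose f that agrees with μ on H, on every H − α, on the products of these with each Gₐ, and on all products of two to four of the Gₐ. On H and on every H − α we then have

$$g=\sum_i w_i\,\bigl(1-\beta_{F_i}(\varepsilon)\bigr)\,\beta_{F_i}.\tag{8}$$

In the bounded-width case, consider each block of each Fᵢ and each mapping of its counted variables to the marks of H. Whenever the mapping extends to the block, choose one image. This selects at most L·Lᵗ = K facts. A bijection extends to a feature exactly when it extends to every block. So deleting an unselected fact changes no $\beta_{F_i}$, and hence does not change g.

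In the nonnegative case, products of three small examples are medium, so (6) gives μ((ε² − ε)²) = h((ε² − ε)²). The right side is zero by (5), because βₐ(ε) = 1 for all a. Thus

$$\sum_i w_i\bigl(\beta_{F_i}(\varepsilon)^2-\beta_{F_i}(\varepsilon)\bigr)^2=0.$$

It follows that $\beta_{F_i}(\varepsilon)\in\{0,1\}$ whenever wᵢ > 0, so all the coefficients in (8) are nonnegative. Choose a term that is positive at H, and one homomorphism that witnesses this. Deleting a fact outside its image leaves g positive. This proves Claim A.

**Claim B.** *Let G be small, and let Φ be a linear combination of the Gₐ and the Gₐ·G. If μ(Φ·H) = 0 for all H with at most K² facts, then μ(Φ·H) = 0 for all medium H.*

For a model f we have $f_c(\Phi\cdot H)=\sum_i w_i\beta_{F_i}(\Phi)\beta_{F_i}(H)$. In the bounded-width case, the deletion argument above therefore turns a medium H with μ(Φ·H) ≠ 0 into a small one, contrary to the assumption.

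In the nonnegative case, every term of Φ has at most K² facts, so μ(Φ·Φ) = 0. Choose f that agrees with μ on Φ·Φ and on Φ·H. Then $\sum_i w_i\beta_{F_i}(\Phi)^2=0$. Hence $w_i\beta_{F_i}(\Phi)=0$ for every i, and μ(Φ·H) = 0. This proves Claim B.

*Step 4: Adding a feature.* Stop if g vanishes on all medium examples. Otherwise, by Claim A, there are small examples on which g is nonzero. Choose G to be ≼-minimal among them; up to isomorphism there are finitely many. We claim that for every medium H and every bijection π between the marks,

$$g(G\times_\pi H)=\begin{cases}g(G)&\text{if }\pi\text{ extends to a homomorphism }G\to H,\\ 0&\text{otherwise.}\end{cases}\tag{9}$$

If π extends, then G and $G\times_\pi H$ map to each other, matching each mark y with (y, π(y)). Every $\beta_F$ takes the same value on both. By (LC) and (5), so does g.

Conversely, suppose that $g(G\times_\pi H)\ne0$. Claim A gives a small G′ inside this product with g(G′) ≠ 0. The projection p shows that G′ ≼ G. By minimality there is a homomorphism q from G to G′ that is bijective on the marks. The composition pq permutes the marks of G. If d is the order of this permutation, then $q(pq)^{d-1}$ sends each mark y to (y, π(y)). Composing with the projection to H extends π. This proves (9).

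Summing (9) over π gives, for medium H,

$$\mu(G\cdot H)-\mu(\varepsilon\cdot G\cdot H)=g(G)\,\beta_G(H).\tag{10}$$

Put $\Phi=\varepsilon\cdot G-\sum_a\beta_a(G)\varepsilon_a$. By (5) and (7), for medium H we have

$$\mu(\Phi\cdot H)=\mu(\varepsilon\cdot G\cdot H)-h(G\cdot H).$$

If H has at most K² facts, then the terms of G·H are medium, and the right side is zero by (7). By Claim B it is zero for all medium H. So (10) becomes

$$\mu(G\cdot H)=h(G\cdot H)+g(G)\,\beta_G(H).\tag{11}$$

Set H = Gₐ in (11), and compare with (6) for H = G. This shows that $\beta_G(G_a)=0$ for all a ≤ j.

Now let $G_{j+1}=G$ and $\gamma_{j+1}=g(G)/\beta_G(G)$. Equation (11) is (6) for the new index. For the old indices (6) is unaffected, since $\beta_G(G_a)=0$. Thus both invariants hold at stage j + 1.

Finally, g(G) ≠ 0 and (LC) imply that some feature of a model in V maps to G bijectively on the marks. So G contains its entity fact and all its marks occur in facts. Hence G is a counting feature.

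*Step 5: Assembling the model.* For each c, the construction stops with at most L small features. The weights have length polynomial in L, because they solve a triangular system with entries at most L! whose right side consists of values of models in V. Let h* be the linear model that consists of all these weighted features, over all c ≤ L. Then $h^*_c=\mu$ on all medium marked examples with c marks.

Let (I, e) have at most n₀ facts, and let I′ be obtained by cloning every constant L + 1 times. Then I′ has at most N₁ facts. By (LC), choose f ∈ V that has the majority polynomial at (I, e) and at (I′, e).

For a tuple a of c constants of I, mark the (j + 1)-st copy of aⱼ in I′, for each j. On this marked example, $f_c$ takes the value $f_c(I,e,a)$ and $h^*_c$ takes the value $h^*_c(I,e,a)$. Both equal μ. By (4), h*(I, e) = f(I, e), which is the majority value. ∎

*Proof of Theorem 3.* Start with L = 2 and n₀ = 1. Let V be the set of models in 𝒞 of length at most L that are consistent with all the values received. Repeat the following.

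- If V is empty, double L.
- If V is not concentrated, ask for the value of an example that witnesses this. At least a δ fraction of V is eliminated.
- Otherwise, submit the model of Lemma 4. If the counterexample has more than n₀ facts, set n₀ to twice its number of facts. If not, ask for its value. That value is not the majority value, so at least a 1 − δ fraction of V is eliminated.

Once L ≥ ‖f‖, the set V is never empty. Hence L = O(‖f‖) and n₀ = O(n + 1), and each of them changes logarithmically many times. Between two changes there are O(L/δ) rounds, because |V| ≤ 2ᴸ⁺¹. All queries have polynomial size. Every step is an exhaustive search or count over objects of polynomial length, so polynomial space suffices. ∎

We close with four comments.

First, the proof of Theorem 1 works over any fixed finite field. Over the two-element field, it learns parities of CQs from ordinary membership and equivalence queries. Also, applying Lemma 3 to random examples in place of counterexamples gives polynomial-time PAC learning with value queries, by the reduction in [1]. The learner never needs to evaluate a hypothesis by itself.

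Second, interaction is important. Without a size bound, a CQ is determined among CQs by finitely many labeled examples only if it is equivalent to a c-acyclic one [5], so value queries alone do not suffice. For a fixed set of examples with prescribed counts, deciding whether a single CQ fits is already coNEXPTIME-complete when the counts are written in unary [3].

Third, our learners see scores and not just their signs. Learning from signs includes the problem of learning DNF formulas with membership queries. To see this, take a DNF with m terms over d variables, and encode the two literals of variable i by unary features Tᵢ and Uᵢ. The score

$$(\text{sum of the terms})-\tfrac12+(m+1)\Bigl(\sum_i(T_i+U_i-2T_iU_i)-d\Bigr)$$

is nonnegative exactly on the entities that encode satisfying assignments.

Finally, two cases are not settled here. We have not shown that the learner of Theorem 3 can be made to run in polynomial time. Nor do we have a polynomial query bound when negative weights and unbounded width occur together. For the latter, it would suffice to prove Claims A and B with K polynomial in L.
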